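# The Storage Cost of Distributed Online Submodular Maximization Without Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed online submodular maximization, each of $n$ nodes repeatedly decides whether to join a set and observes only the common utility. For nonnegative objectives without constraints, tossing coins earns 1/4 of the optimum. Clark, Alomair, Bushnell, and Poovendran report 1/3 with no messages and $O(1)$ real numbers per node. We determine how many bits a message-free node needs in order to beat 1/4. First, identical finite-state nodes need $\Omega(\log\log n)$ bits, counting the precision of their probabilities. This holds even for i.i.d. objectives and unlimited time. Second, given common time slots, public randomness, and a polynomial upper bound on $n$, $O(\log\log n+\log(1/\epsilon))$ bits suffice for ratio 1/2 on every sequence of $[0,1]$-valued objectives fixed in advance. The additive loss is $\epsilon$ per slot plus a polynomial start-up cost. Third, if the objectives may react to past decisions, the cost of any fixed ratio strictly between 1/4 and 1/3 rises exponentially, to $\log_2 n\pm O(1)$ bits.**

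## I. Introduction

Sensor activation and related network design tasks ask a group of nodes to select a subset of themselves with high submodular utility. Clark et al. [1] studied the case where the utility varies with time and a node learns only the value of the current set. Their algorithm for the unconstrained problem, DUO, has a stated ratio of 1/3. It sends no messages, does not know $n$, and is listed as requiring $O(1)$ storage.

That figure counts real-valued weights, and their precision matters. A typical node may change the utility by only $1/n$, so it must accumulate much evidence before it knows which decision is better. This suggests that each node needs about $\log n$ bits.

In this paper, we ask how far the storage and the ratio can be improved together. We first show that constant storage is impossible. With fewer than about $\frac12\log_2\log_2 n$ bits, identical nodes do asymptotically no better than a random set, however long they run. This holds in slotted time, and also for nodes that sample the utility at the Poisson clock ticks of [1].

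Our main result is that $O(\log\log n)$ bits suffice, although a node that small cannot store an identifier or count to $n$. With slots and public randomness, we obtain ratio 1/2 up to a small additive loss, for arbitrary bounded objectives fixed in advance. No larger ratio is possible with polynomial start-up cost.

The algorithm rests on a dichotomy. Split the nodes at random into $O(\log n)$ groups. For any submodular function, one possibility is that every group can probably influence the utility by a detectable amount. The groups then serve as the bits of a shared register. Otherwise, only polylogarithmically many nodes need to learn anything in order to reach 1/2, and they can do so alone. Thus an objective can block access to the register only when the register is not needed.

Finally, we show that this saving disappears when the objectives react to past decisions. Each node then needs $\Omega(n)$ states, and that many are enough.

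Section II discusses earlier work, and Section III gives the model. Sections IV and V present the lower bound and the algorithm. Section VI treats adaptive objectives. Section VII compares the results, and Section VIII concludes. Proofs appear in the appendix.

## II. Related Work

Feige, Mirrokni, and Vondrák [2] showed that a uniformly random set achieves 1/4, and that exceeding 1/2 by a constant takes exponentially many value queries. They also introduced the smoothed local search behind DUO. The double greedy algorithm attains 1/2 [3]. It has online versions with full information [4] and with bandit feedback [5]. These are centralized and keep real-valued statistics for every element. Multi-agent algorithms for monotone objectives [6], [7] rely on messages. We know of no earlier storage lower bound for the problem of [1], and no earlier algorithm that beats 1/4 in this setting with $o(\log n)$ bits per node.

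Our Lemma 2 is a continuous form of the double greedy potential argument [3], [8]. A vector field on the same box $[1/4,3/4]^V$ is used for parallel offline maximization in [9]. We treat that lemma as a tool and claim no novelty for it.

Teams of automata with a common reward go back to Tsetlin [10]. Hellman and Cover [11] showed that one automaton needs many states to separate two close hypotheses. Theorem 3 uses their phenomenon, together with an adversary that keeps the nodes from pooling their memory. A $\log\log$ threshold for non-communicating automata searching the plane appears in [12]. Those agents have no common feedback, whereas our nodes all observe and influence one signal. Lemma 1 adapts a style of argument from synchronizing automata [13].

Small automata can simulate a shared memory over a reliable beeping channel [14]. Signaling through rewards is also used in multi-player bandits, where [15] exploits the fact that jamming the channel costs the adversary regret. Here the channel is an unknown, changing submodular function, and the corresponding step is the dichotomy of Lemma 3.

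## III. Network Model and Background

### A. Network Model

Let $V$ be a set of $n$ nodes, and let each $f_t:2^V\to[0,1]$ be submodular. Every node runs the same probabilistic automaton with $s$ states. Each state is marked *in* or *out*, and $S_t$ is the set of nodes that are *in* during slot $t$. The automaton may depend on an upper bound $N\ge\max\{n,2\}$, but not on $t$.

At the end of slot $t$, all nodes receive the same *letter*. It consists of a bit $Y_t$ with conditional mean $f_t(S_t)$ and a fresh public random symbol, called the *beacon*. Each node then changes state independently, using a stochastic matrix determined by the letter. There is no other communication. Our lower bounds use $\{0,1\}$-valued objectives, so they hold with the exact feedback $Y_t=f_t(S_t)$.

Let $\rho$ be the least positive transition or beacon probability. A protocol *uses $b$ bits* if $s\le 2^b$ and $\rho\ge2^{-b}$. As in [12], we charge for precision because tiny probabilities can substitute for counters.

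Theorem 1 also covers a *Poisson model*, which has no slots and no beacon. There, each node reads the current utility and makes a transition at the ticks of its own rate-1 Poisson clock.

The objectives are *oblivious* if they are fixed in advance. They are *adaptive* if $f_t$ may depend on the objectives, sets, and letters of earlier slots. A protocol has *ratio $\alpha$ with slack $\epsilon$* if, for every fixed $C\subseteq V$,

$$\mathbf E\sum_{t\le T}f_t(S_t)\ge\alpha\,\mathbf E\sum_{t\le T}f_t(C)-\epsilon T-o(T).$$

### B. Background on the Multilinear Extension

For $x\in[0,1]^V$, *sampling from $x$* means that each node $i$ joins independently with probability $x_i$. Let $F(x)$ be the expected value of $f$ on the sampled set. We use the following standard facts for nonnegative submodular $f$.

* **(F1)** The derivative $\partial_iF$ does not depend on $x_i$ and is nonincreasing in $x$. Hence $F$ is concave along nonnegative directions [16].
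* **(F2)** If $\|x-\mathbf 1_C\|_\infty\le a$, then $F(x)\ge(1-a)^2f(C)$.
* **(F3)** If $f\le1$ and $x\in[a,1-a]^V$, then $\|\nabla F(x)\|_1\le2/a$.
* **(F4)** $F(x)\ge\mathbf Ef(\{i:x_i>U\})$ for $U$ uniform on $[0,1]$ [17].

For (F2), apply concavity and nonnegativity once outside $C$ and once inside $C$. For (F3), use $0\le F(x\pm a\mathbf 1_A)\le F(x)\pm a\sum_{i\in A}\partial_iF(x)$.

## IV. Lower Bound for Independent, Identically Distributed Objectives

The hard objective rewards one half of the nodes for joining and the other half for staying out. We show that small automata cannot make the two halves behave differently.

For a state $a$ and a word $u$ of letters, let $a\cdot u$ be the set of states reachable from $a$ with positive probability on reading $u$. A state is *recurrent* if it can be reached again from every state reachable from it. Two states are *twins* if both lie in $c\cdot u$ for some recurrent state $c$ and some word $u$.

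*Lemma 1:* If $a$ and $a'$ are twins, then $a\cdot u$ and $a'\cdot u$ intersect for some word $u$ of length at most $s^2$.

Thus private randomness cannot separate recurrent nodes permanently. The difference between the two halves therefore decays, and only fluctuations of order $\sqrt n$ replenish it.

*Theorem 1:* Let $n$ be even and $0<\epsilon\le1/4$. For every automaton and every assignment of initial states, there are a set $C$ and i.i.d. $\{0,1\}$-valued submodular objectives such that, for all $t$, $\mathbf Ef_t(C)=1-\epsilon$ and

$$\mathbf Ef_t(S_t)\le\frac14+3\epsilon+\frac{13s^4}{(\epsilon\rho)^{3s^2}\sqrt n}.\tag{1}$$

The same holds in the Poisson model, with the objective redrawn every $\epsilon$ time units.

If $b\le(\frac12-\gamma)\log_2\log_2n$ for a fixed $\gamma>0$, then the last term of (1) is $n^{-1/2+o(1)}$. This gives the following corollary.

*Corollary 1:* Any fixed ratio above 1/4, with sufficiently small constant slack, requires $(\frac12-o(1))\log_2\log_2n$ bits. In particular, no single finite automaton achieves it for all network sizes.

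## V. Proposed Algorithm for Oblivious Objectives

Let $1/\epsilon\ge4$ be an integer, and set

$$\ell=\lceil\log_2(N/\epsilon)\rceil,\quad B=100\ell,\quad W=(B/\epsilon)^{16},\quad \eta=W^{-3/4},\quad\tau=\frac{\epsilon^2}{4B^2},$$

$$h=\epsilon^2/4,\quad p=4^{-\ell},\quad\Lambda=4^\ell BW,\quad K=2^{B-2\ell}.$$

Since $\ell\ge3$ and $B/\epsilon\le100\cdot4^\ell$, we have $\Lambda<K$. We have not optimized these values.

### A. Two Properties of Submodular Functions

Write $m(f)=(f(\emptyset)+f(V))/2$ and $o^C=\frac14\mathbf 1+\frac12\mathbf 1_C$. For $x\in[1/4,3/4]^V$ and $d\in\{0,1\}$, let

$$x^{d,\theta}=\theta x+(1-\theta)d\mathbf 1,\qquad\omega_0(x_i)=1-x_i,\qquad\omega_1(x_i)=x_i.$$

With $\theta$ uniform on $\Theta=\{\epsilon+\epsilon^2,\epsilon+2\epsilon^2,\dots,1\}$, define

$$\psi_i(x)=\mathbf E_\theta\sum_{d=0}^1\omega_d(x_i)\,\partial_iF(x^{d,\theta}).$$

The points $x^{d,\theta}$ lie in $[\epsilon/4,1-\epsilon/4]^V$, so (F3) gives $\|\psi(x)\|_1\le16/\epsilon$. The first lemma reduces the problem to online linear optimization.

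*Lemma 2:* For submodular $f:2^V\to[0,1]$, every $C$, and every $x\in[1/4,3/4]^V$,

$$f(C)+m(f)\le2F(x)+2(1-\epsilon)\langle o^C-x,\psi(x)\rangle+O(\epsilon).$$

Each node draws a permanent label uniformly from $\{1,\dots,B\}$. The nodes with label $j$ form the *cell* $G_j$. Define

$$\lambda(A)=f(A)+f(V\setminus A)-2m(f),\qquad w_f(G)=\mathbf E\lambda(R\cap G),$$

where $R$ is a uniformly random subset of $V$. The quantity $w_f(G)$ measures the gain in utility when the nodes of $G$ toss private coins instead of following a coin common to everyone. This gain is the signal that a cell will send.

*Lemma 3:* Every submodular $f:2^V\to[0,1]$ satisfies at least one of the following.

(a) With probability at least $1-\epsilon$ over the labels, $w_f(G_j)\ge\tau$ for all $j$.

(b) There is a set $H$ with $|H|\le B^2/\epsilon$ such that, for every $C$,

$$f(C)\le\tfrac12f(C\cap H)+\tfrac12f(C\cup(V\setminus H))+m(f)+4\epsilon.$$

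### B. Description of the Algorithm

The algorithm, **Shared-Register-Optimization (SRO)**, runs a fast learner and a slow learner and mixes their decisions. A variable is *public* if it is a function of the letters. Every node keeps its own copy of each public variable, and these copies always agree.

Time is divided into *epochs*, each consisting of $B$ idle slots followed by $W$ working slots. Node $i$ holds an integer $z_i$, and there are public integers $z_0$ and $Z$. All of these are reset to 0 in every epoch.

The *fast point* $x$ has $x_i=\frac12+\eta z_i$, clipped to $[1/4,3/4]$. The *mixing weight* is $r=\frac12+\eta z_0$, clipped to $[0,1]$. The *slow point* $y$ starts at $\frac12\mathbf 1$, and its coordinates are multiples of $h$ in $[1/4,3/4]$.

The members of cell $j$ all store a bit $\beta_j$. A public bit can be written to a cell directly, since its members know both the bit and their label. Reading a cell requires the utility. A public pointer $j$, initially 1, names the cell being read.

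**Algorithm 1 (SRO): One working slot**

> The beacon picks $\sigma\in\{\pm1\}$, $d\in\{0,1\}$, and $\theta\in\Theta$ uniformly. It makes the slot a READ slot with probability $\epsilon$, and a *free* slot otherwise. A free slot is FAST, SLOW, or MIX with probability $\epsilon$ each, and PLAY otherwise.
>
> **READ:** If $\sigma=2\beta_j-1$, the members of $G_j$ join by private fair coins. Every node that does not toss a coin joins iff $d=1$. Add $\sigma Y_t$ to $Z$.
>
> **FAST:** Sample from $q=x^{d,\theta}$. Node $i$ computes
> $$g_i=\frac\epsilon4\,\omega_d(x_i)\,Y_t\left(\frac{\mathbf 1[i\in S_t]}{q_i}-\frac{\mathbf 1[i\notin S_t]}{1-q_i}\right)\in[-1,1]$$
> and adds $\operatorname{sign}(g_i)$ to $z_i$ with probability $|g_i|$.
>
> **SLOW:** Each candidate $i$ (defined below) joins with probability $(1+\sigma\omega_d(y_i))/2$. The other nodes sample from $y^{d,\theta}$. Add $\sigma Y_t$ to a public tally for this epoch.
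>
> **MIX:** Sample from $x$ if $\sigma=1$, and from $y$ otherwise. Add $\sigma Y_t$ to $z_0$.
>
> **PLAY:** The beacon selects $x$ with probability $r$, and $y$ otherwise. Sample from the selected point.

An epoch *succeeds* if it ends with $|Z|\ge\epsilon\tau W/8$. In that case, the nodes take $\mathbf 1[Z>0]$ as the value of $\beta_j$ and rewrite the cell as described next. They also add the epoch's tally to a public buffer and advance $j$ cyclically. A successful epoch that reads the wrong value is a *misread*. A failed epoch discards its tally and leaves $j$ unchanged. A *frame* is one sweep through the cells, so it contains $B$ successful epochs.

Cells $1,\dots,2\ell$ hold a binary *timer*, and the other cells hold an *accumulator* modulo $K$. Both are stored with the least significant bit first. Each frame starts a new buffer, adds 1 to the timer, and adds the previous frame's buffer to the accumulator.

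An addition uses a public carry $c$, initialized to the signed addend. On reading $\beta$, the nodes write $(\beta+c)\bmod2$ and set $c\leftarrow\lfloor(\beta+c)/2\rfloor$. The carry out of the accumulator is added to a public variable $\Gamma$, which is clipped to $[-1,1]$.

Frames are grouped into *stages*, as follows.

1. In the first idle slots of a stage, the timer, the buffers, and $\Gamma$ are set to 0. The accumulator is filled with fair beacon bits. Each node becomes a *candidate* with probability $p$, by tossing $2\ell$ coins in successive slots.
2. The stage ends with the frame in which the timer overflows.
3. Each candidate $i$ then replaces $y_i$ by $y_i+h\Gamma$, clipped to $[1/4,3/4]$, and ceases to be a candidate.

A node holds a constant number of variables, each with $(B/\epsilon)^{O(1)}$ possible values. Every positive probability used is at least $(B/\epsilon)^{-O(1)}$. Hence SRO uses $O(\log\log N+\log(1/\epsilon))$ bits.

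### C. Optimality Analysis

We first separate reading from learning. In a READ slot, put $\sigma'=(2\beta_j-1)\sigma$, where $\beta_j$ is the last bit written to cell $j$ (even if the cell is empty). We may generate the execution by drawing $\sigma'$ uniformly and deriving $\sigma$ from it.

Let $\mathcal R$ consist of the labels, the positions of the READ slots, and the random draws for those slots. These draws are $\sigma'$, $d$, a private coin for each node, and the uniform variable that decides $Y_t$. All other draws are independent of $\mathcal R$.

*Lemma 4:* The data $\mathcal R$ determine the successful epochs, the misreads, and the boundaries of frames and stages. Each epoch is a misread with probability at most $4^{-B}$. If the average objective over its working slots satisfies Lemma 3(a), then it fails with probability at most $\epsilon+4^{-B}$.

Write $F_t$ and $\psi_t$ for the extension and vector field of $f_t$. Write $x_t$ and $y_t$ for the two points in slot $t$. The next lemma shows that the fast learner competes with sparse targets, and that mixing loses little.

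*Lemma 5:* Condition on $\mathcal R$, and let sums range over the free slots of one epoch. If $o\in[1/4,3/4]^V$ is fixed and equals 1/2 outside at most $B^2/\epsilon$ coordinates, then

$$\mathbf E\sum\langle o-x_t,\psi_t(x_t)\rangle\le O(\epsilon W).\tag{2}$$

Moreover,

$$\mathbf E\sum f_t(S_t)\ge\max\Big\{\mathbf E\sum F_t(x_t),\ \mathbf E\sum F_t(y_t)\Big\}-O(\epsilon W).\tag{3}$$

The slow learner competes with every set, but only over the successful epochs.

*Lemma 6:* Let $\mathcal T$ be the set of free slots in the successful epochs completed by time $T$. For every $C$,

$$\mathbf E\sum_{t\in\mathcal T}\big(f_t(C)-2F_t(y_t)\big)\le O(\epsilon T)+(N/\epsilon)^{O(1)}.$$

By Lemmas 3 and 4, these two guarantees together cover almost all epochs.

*Theorem 2:* For every $N$ and $\epsilon\in(0,1)$, there is a slotted protocol with a beacon that uses $O(1+\log\log N+\log(1/\epsilon))$ bits and has the following property. For all $n\le N$, all oblivious objectives, and all $T$,

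$$\mathbf E\sum_{t\le T}f_t(S_t)\ge\frac12\max_{C\subseteq V}\sum_{t\le T}f_t(C)-\epsilon T-(N/\epsilon)^{O(1)}.$$

The storage does not depend on $T$. The constant 1/2 cannot be increased in such a statement. Running the protocol on a fixed function would then beat 1/2 with polynomially many value queries, contrary to [2].

## VI. Storage Requirements for Adaptive Objectives

An adaptive adversary can rescale the objective so that the conditional mean of $Y_t$ never changes. This removes the channel used by SRO. Each node is left with only its own $O(1/n)$ influence on the feedback.

*Theorem 3:* Let $n$ be even, $0<\epsilon\le1/4$, and $v=\epsilon^2/2$. Suppose that each node has at most $\epsilon^2n/8$ states. The nodes may run different automata with arbitrary precision. In the slotted model, there are a set $C$ and adaptive $\{0,1\}$-valued submodular objectives with

$$\mathbf Ef_t(S_t)=v\ \text{ for all }t,\qquad\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbf Ef_t(C)\ge\frac{4v}{(1+4\epsilon)^2}.$$

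A bounded-counter variant of DUO matches this number of states. It uses the same extreme probabilities, 1/3 and 2/3, and needs no beacon.

**Algorithm 2: Counter rule for node $i$**

> Keep $c_i\in\{0,\dots,L\}$, where $L=\lceil N/\epsilon\rceil$. Join with probability $x_i=(1+c_i/L)/3$.
>
> If $Y_t=1$ and $i\in S_t$, increase $c_i$ by 1 with probability $1/(3x_i)$.
>
> If $Y_t=1$ and $i\notin S_t$, decrease $c_i$ by 1 with probability $1/(3(1-x_i))$.
>
> Clip $c_i$ to $[0,L]$.

*Proposition 1:* Algorithm 2 uses $\log_2(N/\epsilon)+O(1)$ bits. For adaptive objectives and every fixed $C$,

$$\mathbf E\sum_{t\le T}f_t(S_t)\ge\Big(\frac13-\epsilon\Big)\mathbf E\sum_{t\le T}f_t(C)-O(N^2/\epsilon).$$

## VII. Performance Comparison

Table I summarizes the bounds for the slotted model with a beacon. We take $N=n$, a fixed target ratio, and a sufficiently small constant slack. The first row is quoted from [1], whose model has Poisson clocks and a real-valued running integral of the utility.

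**TABLE I. Storage per node without messages**

| Setting | Ratio | Necessary | Sufficient |
|---|---|---|---|
| DUO, as stated in [1] | $1/3$ | not studied | $O(1)$ real numbers |
| I.i.d. or oblivious | $(1/4,1/2]$ | $(\frac12-o(1))\log_2\log_2n$ bits | $O(\log\log n)$ bits |
| Adaptive | $(1/4,1/3)$ | $\log_2n-O(1)$ bits | $\log_2n+O(1)$ bits |

## VIII. Conclusions and Open Problems

Identical message-free nodes with constant storage cannot beat a random set. With slots and a beacon, the attainable ratio for oblivious objectives rises from 1/4 to 1/2 at $\Theta(\log\log n)$ bits. Adaptive objectives require exponentially more storage.

We have not determined the leading constant in the doubly logarithmic bound. We also do not know whether Theorem 2 holds without a beacon or with Poisson clocks. Our lower bounds do not apply to the cardinality-constrained algorithm of [1], because its exchange messages give the nodes another way to share memory.

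## Appendix

*Proof of Lemma 1:* Call $a,a'$ *separated* if $a\cdot u$ and $a'\cdot u$ are disjoint for every word $u$, including the empty word. Successors of separated states under a common word are separated.

Suppose that $c$ is recurrent and $c\cdot u$ contains separated states $a,a'$. Let $c\cdot u'$ contain pairwise separated states $a_1,\dots,a_k$, with $k$ maximal over all words $u'$. By recurrence, some word $u''$ has $c\in a_1\cdot u''$. Under $u''u$, the state $a_1$ reaches both $a$ and $a'$. Together with one successor of each of $a_2,\dots,a_k$, these form $k+1$ pairwise separated states in $c\cdot u'u''u$. This contradicts maximality.

Hence twins are not separated. A shortest path to a common state visits each ordered pair of states at most once, so its length is at most $s^2$. ■

*Proof of Theorem 1:* Sort the nodes by initial state and assign them alternately to $C$ and $D$. Let $f_t\equiv0$ and $f_t\equiv1$ with probability $\epsilon$ each. Otherwise, let $f_t(S)=\mathbf 1[i\in S,\ i'\notin S]$ for a uniform pair $(i,i')\in C\times D$. Then $\mathbf Ef_t(C)=1-\epsilon$.

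Let $\Delta_t\in\mathbb R^s$ be the row vector of state counts in $C$ minus that in $D$. Its entries sum to zero, and $\|\Delta_1\|_1\le s$. If $\phi_C,\phi_D$ are the fractions of $C$ and $D$ in $S_t$, then $|\phi_C-\phi_D|\le\|\Delta_t\|_1/n$. Therefore

$$\mathbf Ef_t(S_t)\le\epsilon+\mathbf E\,\phi_C(1-\phi_D)\le\epsilon+\tfrac14+\mathbf E\|\Delta_t\|_1/n.\tag{4}$$

Put $\kappa=(\epsilon\rho)^{3s^2}$, and let $P_t$ be the transition matrix used after slot $t$. Whatever the past, each letter has probability at least $\epsilon\rho$.

Start two auxiliary copies of the automaton at twin states. They read the actual letters without influencing them. They move independently until they meet, and together afterwards. They remain twins, so by Lemma 1 they meet within any $s^2$ steps with conditional probability at least $\kappa$.

Let $\mathcal U$ be the span of the vectors $e_a-e_{a'}$ over twins $a,a'$. A vector $\xi\in\mathcal U$ sums to zero on each component of the twin graph. Routing its positive part to its negative part along paths writes $\xi$ as a nonnegative combination of twin differences, with total weight at most $s\|\xi\|_1/2$. If $\xi$ is determined before slot $t$, the coupling therefore gives

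$$\mathbf E\|\xi P_t\cdots P_{t+k-1}\|_1\le s(1-\kappa)^{\lfloor k/s^2\rfloor}\,\mathbf E\|\xi\|_1.\tag{5}$$

Write $\Delta_{t+1}=\Delta_tP_t+\xi_t+\xi'_t$. Here a node moving from $a$ to $a'$ contributes $\pm(e_{a'}-e_aP_t)$. The contribution goes to $\xi_t$ if $a$ is recurrent, and to $\xi'_t$ otherwise. Successors of a recurrent state under one letter are twins, so $\xi_t\in\mathcal U$.

Given the past and the letter, the contributions are independent and centered, and each has mean squared Euclidean norm at most 1. A sum of $J$ of them thus has expected $\ell_1$ norm at most $\sqrt{sJ}$. We use the weaker bound $4\sqrt{sJ}$, which will also hold in the Poisson model.

A nonrecurrent node becomes recurrent within $s^2$ steps with conditional probability at least $\kappa$, and then stays recurrent. Hence

$$\mathbf E\|\xi_t\|_1\le4\sqrt{sn},\qquad\mathbf E\|\xi'_t\|_1\le4\sqrt{sn}\,(1-\kappa)^{\lfloor(t-1)/s^2\rfloor/2}.$$

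Unroll the recursion and apply (5) to each $\xi_t$. For the other terms, use that stochastic matrices do not increase the $\ell_1$ norm. This yields

$$\mathbf E\|\Delta_t\|_1\le s+4\sqrt{sn}\,\frac{s^3+2s^2}\kappa\le\frac{13s^4\sqrt n}\kappa.$$

With (4), this proves the slotted case.

In the Poisson model, a step is an interval of length $\epsilon$. Let $P_t$ be the transition matrix, over that interval, of an auxiliary node that reads the realized utility path. Condition on the past, the objective, and the trajectories of the at most two nodes on which the objective depends. The remaining nodes then move independently according to $P_t$. A sum of $J$ contributions therefore has expected norm at most $\sqrt{sJ}+2\min\{2,J\}\le4\sqrt{sJ}$.

Now call any two mutually reachable recurrent states twins. Twins remain twins, and again $\xi_t\in\mathcal U$. One auxiliary copy can wait while the other walks to it in fewer than $s$ steps. Each such step has probability at least $\epsilon\cdot\epsilon e^{-\epsilon}\rho\cdot e^{-\epsilon}\ge(\epsilon\rho)^3$. The factors account for the required constant objective, exactly one tick with the required transition, and no tick of the waiting copy. The same estimate applies to reaching a recurrent state.

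Thus the bound on $\Delta_t$ holds at the start of every interval. Within an interval, the objective's value changes only if one of its two nodes ticks. This has probability at most $2\epsilon$, which adds $2\epsilon$ to (4). ■

*Proof of Lemma 2:* Let $c(\theta)=\theta x+(1-\theta)\mathbf 1_C$ and

$$\Phi(\theta)=F(c(\theta))+\tfrac12F(x^{0,\theta})+\tfrac12F(x^{1,\theta}).$$

Then $\Phi(1)=2F(x)$, and (F2) gives $\Phi(\epsilon)\ge f(C)+m(f)-4\epsilon$. Put $a_i=\partial_iF(x^{0,\theta})$ and $b_i=\partial_iF(x^{1,\theta})$. By (F1), $a_i\ge\partial_iF(c(\theta))\ge b_i$. So coordinate $i$ contributes to $\Phi'(\theta)$ at least

$$\tfrac12\big(x_ia_i-(1-x_i)b_i\big)+\begin{cases}-(1-x_i)a_i,&i\in C,\\ x_ib_i,&i\notin C.\end{cases}$$

In both cases, expansion shows that this equals

$$2(x_i-o^C_i)\big((1-x_i)a_i+x_ib_i\big)+2(x_i-\tfrac12)^2(a_i-b_i).$$

Drop the last term, which is nonnegative, and integrate over $[\epsilon,1]$. Each $a_i$ and $b_i$ is monotone in $\theta$. By (F3), their total variations on this interval sum to $O(1/\epsilon)$. Replacing the integral by its Riemann sum on $\Theta$, which has mesh $\epsilon^2$, therefore costs $O(\epsilon)$. We obtain

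$$\Phi(1)-\Phi(\epsilon)\ge2(1-\epsilon)\langle x-o^C,\psi(x)\rangle-O(\epsilon).\qquad■$$

*Proof of Lemma 3:* The function $\lambda$ is nonnegative, submodular, invariant under complementation, and zero at $\emptyset$. Hence $w=w_f$ is nonnegative and submodular, with $w(\emptyset)=0$.

For a uniform $R'\subseteq V\setminus\{i\}$, complementation gives $\mathbf E\lambda(R'\cup\{i\})=\mathbf E\lambda(R')$. Thus $w(V)=w(V\setminus\{i\})$ for every $i$. By submodularity, $w$ is monotone.

Let $H=\{i:w(\{i\})\ge\tau\}$ and $L=V\setminus H$. There are three cases.

First, suppose that $|H|>B^2/\epsilon$. A given cell misses $H$ with probability at most $e^{-B/\epsilon}\le\epsilon/B$. Monotonicity and a union bound give (a).

Second, suppose that $w(L)>\epsilon$. Fix $j$ and let $X=w(G_j\cap L)$. Concavity of the extension of $w$ gives $\mathbf EX\ge w(L)/B>\epsilon/B$. We use the self-bounding property of $w$, as in [18]. With $X_i=w((G_j\cap L)\setminus\{i\})$, monotonicity and submodularity give $0\le X-X_i\le\tau$ and $\sum_i(X-X_i)\le X$. By the Efron–Stein inequality,

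$$\operatorname{Var}X\le\mathbf E\sum_i(X-X_i)^2\le\tau\,\mathbf EX.$$

Since $\tau\le\mathbf EX/2$, Chebyshev's inequality gives $\Pr(X<\tau)\le4\tau/\mathbf EX\le\epsilon/B$. Again (a) follows.

Finally, suppose that $|H|\le B^2/\epsilon$ and $w(L)\le\epsilon$. Fix $C$, and let $P=C\cap L$ and $Q=L\setminus C$. Applying (F2) to $\lambda$ on the ground set $L$, with $a=1/2$, gives $\lambda(P),\lambda(Q)\le4\epsilon$. By submodularity and nonnegativity,

$$f(C)-f(C\cap H)\le f(P)-f(\emptyset)\le\lambda(P)+f(V),$$

$$f(C)-f(C\cup L)\le f(V\setminus Q)-f(V)\le\lambda(Q)+f(\emptyset).$$

Averaging these inequalities gives (b). ■

*Proof of Lemma 4:* Let $Z'=\sum\sigma'Y_t$, summed over the READ slots of an epoch. Then $Z=(2\beta_j-1)Z'$. The epoch succeeds iff $|Z'|\ge\epsilon\tau W/8$, and it is a misread iff $Z'\le-\epsilon\tau W/8$.

Since the objectives are oblivious, $Z'$ is a function of $\mathcal R$ and the pointer $j$. The pointer depends only on earlier successes. By induction, $\mathcal R$ determines all successes, misreads, and frames. The timer starts each stage at zero, and its bits are read incorrectly exactly at misreads. So $\mathcal R$ also determines the stages.

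Condition on the labels and on all earlier epochs. In a READ slot, the expected utility is $m(f_t)$ when $\sigma'=-1$, and $m(f_t)+w_{f_t}(G_j)/2$ when $\sigma'=1$. Thus $Z'$ is a sum of $W$ independent terms in $[-1,1]$. Its mean is $\epsilon Ww_{\bar f}(G_j)/4\ge0$, where $\bar f$ is the average objective.

By Hoeffding's inequality, $Z'$ falls at least $\epsilon\tau W/8$ below its mean with probability at most $\exp(-\epsilon^2\tau^2W/128)\le4^{-B}$. A misread requires this event. So does a failure when $w_{\bar f}(G_j)\ge\tau$. Under Lemma 3(a), that inequality holds for all $j$ except with probability $\epsilon$. ■

*Proof of Lemma 5:* In a free slot, the increment of $z=(z_i)_{i\in V}$ has coordinates in $[-1,1]$. Its conditional mean is $\mu_t=(\epsilon^2/8)\psi_t(x_t)$, and $\|\mu_t\|_1\le2\epsilon\le1$.

Let $\tilde x_t$ be the clipping of $\frac12\mathbf 1+\eta\sum_{t'<t}\mu_{t'}$ to the box, with the sum over earlier free slots of the epoch. The regret bound for gradient ascent with lazy projection [19] holds for every sequence $(\mu_t)$ and states that

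$$\sum\langle o-\tilde x_t,\mu_t\rangle\le\frac{\|o-\frac12\mathbf 1\|_2^2}{2\eta}+\eta\sum\|\mu_t\|_2^2.$$

The right side is at most $B^2/(\epsilon\eta)+\eta W$.

Each coordinate of $z-\sum\mu_{t'}$ is a martingale whose increments lie in intervals of length 2. The Azuma–Hoeffding moment bound, applied to all $n$ coordinates, gives

$$\mathbf E\|x_t-\tilde x_t\|_\infty\le\eta\sqrt{2W\ln(2N)}.$$

Since $\|\mu_t\|_1\le1$, it follows that

$$\mathbf E\sum\langle o-x_t,\mu_t\rangle\le O(B^2W^{3/4}/\epsilon).$$

Dividing by $\epsilon^2/8$ and using $W^{1/4}=(B/\epsilon)^4$ proves (2).

The increment of $z_0$ has conditional mean $(\epsilon/2)(F_t(x_t)-F_t(y_t))$. Repeat the calculation in one dimension, with targets 0 and 1. It shows that $\mathbf E\sum\big(r_tF_t(x_t)+(1-r_t)F_t(y_t)\big)$ is at least the right side of (3). A free slot is a PLAY slot with probability $1-3\epsilon$, so (3) follows. ■

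*Proof of Lemma 6:* Condition on $\mathcal R$, and let $M$ be the number of misreads by time $T$. Call a stage *clean* if it is completed by time $T$ and contains no misread. A clean stage has $4^\ell$ frames, so there are at most $T/\Lambda$ clean stages.

Call a slot of $\mathcal T$ *counted* if it belongs to a clean stage but not to the last frame of that stage. Any $4^\ell$ consecutive frames without a misread overflow the timer. Hence a stage with $k$ misreads has at most $(k+1)4^\ell$ frames. The number of uncounted slots of $\mathcal T$ is therefore at most

$$4^{-\ell}T+(2M+1)\Lambda.\tag{6}$$

Fix a clean stage and condition also on its slow point $y$. Let $\Psi=\sum\psi_t(y)$, summed over its counted slots, so that $\|\Psi\|_1\le16\Lambda/\epsilon$. Let $X$ be the sum of $\sigma Y_t$ over its counted SLOW slots. This is exactly the amount added to the accumulator, and $|X|\le\Lambda<K$.

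The initial accumulator $U$ is uniform on $\{0,\dots,K-1\}$ and is independent of $X$ and the candidates. All partial sums of $X$ are also smaller than $K$ in absolute value, so $\Gamma$ is never clipped. Thus $\Gamma=\lfloor(U+X)/K\rfloor$, and

$$\mathbf E[\Gamma\mid X]=X/K,\qquad\mathbf E[\Gamma^2\mid X]=|X|/K.\tag{7}$$

If $i$ is the only candidate, then $X$ is a sum of at most $\Lambda$ independent terms in $[-1,1]$. Multilinearity gives

$$\mathbf EX=\epsilon\Psi_i/4,\qquad\mathbf E|X|\le\epsilon|\Psi_i|/4+\sqrt\Lambda.$$

Given that $i$ is a candidate, another candidate exists with probability at most $Np$. Clipping $y_i$ cannot increase its distance to $o^C_i$. By (7), the expected change of $(y_i-o^C_i)^2$ over the stage is therefore at most

$$\frac{ph}K\left[-\frac\epsilon2(o^C_i-y_i)\Psi_i+h\Big(\frac\epsilon4|\Psi_i|+\sqrt\Lambda\Big)+3Np\Lambda\right].$$

Over a completed stage that is not clean, the expected change is at most $2ph$. There are at most $M$ such stages.

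Sum over stages and nodes. The squared distances start below 1 and remain nonnegative, so

$$\mathbf E\sum_{t\text{ counted}}\langle o^C-y_t,\psi_t(y_t)\rangle\le O\!\left(\frac{NK}{\epsilon ph}+\frac{NKM}\epsilon+T\Big[\frac h\epsilon+\frac{Nh}{\epsilon\sqrt\Lambda}+\frac{N^2p}\epsilon\Big]\right).$$

The bracket is $O(\epsilon)$, because $h=\epsilon^2/4$, $\sqrt\Lambda\ge N$, and $N^2p\le\epsilon^2$. The first term is $2^{O(\ell)}=(N/\epsilon)^{O(1)}$.

Now average over $\mathcal R$. Lemma 4 gives $\mathbf EM\le4^{-B}T$, so both $NK\,\mathbf EM/\epsilon$ and $\Lambda\,\mathbf EM$ are at most $\epsilon T$. Apply Lemma 2 to the counted slots. Each of the slots in (6) contributes at most 1. This proves the lemma. ■

*Proof of Theorem 2:* Run SRO and fix $C$. The idle slots, the READ slots, and the unfinished last epoch account for $O(\epsilon T+W)$ slots in expectation, and we discard them.

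On the free slots of successful epochs, apply (3) with the slow point, followed by Lemma 6. This is legitimate because success is determined by $\mathcal R$.

Next consider the epochs whose average objective satisfies Lemma 3(a). By Lemma 4, those that fail contain $O(\epsilon T)$ slots in expectation. We discard these as well.

Every remaining epoch has failed, and its average objective satisfies Lemma 3(b) for a set $H$ that depends only on the objectives. Put $C'=C\cap H$ and $C''=C\cup(V\setminus H)$. The target $o=(o^{C'}+o^{C''})/2$ equals 1/2 outside $H$. Average Lemma 2 over $C'$ and $C''$, and apply (2). Conditionally on $\mathcal R$, this gives

$$2\,\mathbf E\sum_{t\text{ free}}F_t(x_t)\ge\sum_{t\text{ free}}\Big(\tfrac12f_t(C')+\tfrac12f_t(C'')+m(f_t)\Big)-O(\epsilon W).$$

Extending the right-hand sum to all working slots changes it by at most twice the number of READ slots. By Lemma 3(b), the extended sum is at least $\sum_{t\text{ working}}f_t(C)-4\epsilon W$. Now apply (3) with the fast point.

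Adding over all epochs and averaging over $\mathcal R$ gives

$$2\,\mathbf E\sum_{t\le T}f_t(S_t)\ge\sum_{t\le T}f_t(C)-O(\epsilon T)-(N/\epsilon)^{O(1)}.$$

All implied constants are absolute. Decreasing $\epsilon$ by a constant factor completes the proof. ■

*Proof of Theorem 3:* We first define an adversary for each partition of $V$ into halves $C$ and $D$. Let $\mathcal H_t$ be the history of objectives, sets, and letters before slot $t$. The likelihood of a history factors over the private random choices of the nodes. Hence their states are independent given $\mathcal H_t$.

Put $x_i=\Pr(i\in S_t\mid\mathcal H_t)$ and

$$\alpha_t=\epsilon+(1-\epsilon)\frac2n\sum_{i\in C}x_i,\qquad\alpha'_t=\epsilon+(1-\epsilon)\frac2n\sum_{i\in D}(1-x_i).$$

Draw two functions $g$ and $g'$ independently. Let $g\equiv1$ with probability $\epsilon$, and otherwise let $g(S)=\mathbf 1[i\in S]$ for a uniform $i\in C$. Let $g'\equiv1$ with probability $\epsilon$, and otherwise let $g'(S)=\mathbf 1[i\notin S]$ for a uniform $i\in D$.

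Set $f_t=gg'$ with probability $v/(\alpha_t\alpha'_t)\le1/2$, and $f_t\equiv0$ otherwise. Every outcome is submodular, and

$$\Pr(Y_t=1\mid\mathcal H_t)=v,\qquad\mathbf E[f_t(C)\mid\mathcal H_t]=\frac v{\alpha_t\alpha'_t}.\tag{8}$$

Conditioning also on the state of one node changes the mean of $g(S_t)$ or of $g'(S_t)$ by at most $2/n$. Both means are at least $\epsilon$, and $v\le1/2$. So the probability of each value of $Y_t$ changes by a factor in $[1-\delta,1+\delta]$, where $\delta=2/(\epsilon n)$.

Let $P_i$ be the transition matrix of node $i$ when the feedback is i.i.d. Bernoulli$(v)$, averaged over the beacon. At every time, the actual one-step transition probabilities of node $i$ are within the factors $1\pm\delta$ of $P_i$.

Fix $\gamma\in(0,1)$ and give slot $t$ the weight $(1-\gamma)\gamma^{t-1}$. Let $\nu$ be the weighted distribution of the state of node $i$. Let $P'_i(a,a')$ be the weighted probability of a transition from $a$ to $a'$, divided by $\nu(a)$. Then $P'_i$ is entrywise within the factors $1\pm\delta$ of $P_i$.

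The distribution $\nu$ is stationary for the chain that follows $P'_i$ with probability $\gamma$ and otherwise restarts at the initial state. This chain is irreducible on the reachable states. Let $\nu^0$ be the corresponding stationary distribution for $P_i$.

By the Markov chain tree theorem, stationary probabilities are proportional to sums of products of at most $s-1$ transition probabilities. As in [20], and using $s\delta\le\epsilon/4$, this gives

$$\nu\le\Big(\frac{1+\delta}{1-\delta}\Big)^s\nu^0\le(1+\epsilon)\nu^0.$$

Let $\pi_i$ be the mass that $\nu^0$ gives to the *in* states. It does not depend on the partition. The weighted probabilities of $i\in S_t$ and $i\notin S_t$ are at most $\pi_i+\epsilon$ and $1-\pi_i+\epsilon$, respectively.

Choose $C$ to be the half of the nodes with the smallest $\pi_i$. Then the weighted mean of $\alpha_t+\alpha'_t$ is at most $1+4\epsilon$. By (8), the inequality $\alpha\alpha'\le(\alpha+\alpha')^2/4$, and Jensen's inequality,

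$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbf Ef_t(C)\ge\frac{4v}{(1+4\epsilon)^2}.$$

Some set $C$ is chosen along a sequence $\gamma\to1$, and its adversary does not depend on $\gamma$. The upper limit of the discounted averages of a bounded sequence is at most the upper limit of its ordinary averages. The theorem follows. ■

*Proof of Proposition 1:* Following the smoothed local search analysis of [2], we first show that, for $z\in[0,1]^V$ and $x=(\mathbf 1+z)/3$,

$$f(C)\le3F(x)+\langle\mathbf 1_C-z,\nabla F(x)\rangle.\tag{9}$$

By (F1), the right side is multilinear in $z$. It therefore suffices to take $z=\mathbf 1_A$ for a set $A$.

Obtain $x^+$ from $x$ by raising the coordinates in $C\setminus A$ to 1. Obtain $x^-$ from $x$ by lowering those in $A\setminus C$ to 0. By concavity, the right side of (9) is at least $\frac32(F(x^+)+F(x^-))$.

Apply (F4) inside $C$ and, independently, outside $C$. Dropping nonnegative terms gives

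$$9F(x^+)\ge2f(C)+f(C\cup A)+f(C\setminus A),$$

$$9F(x^-)\ge2f(C)+f(C\cup(V\setminus A))+f(C\cap A).$$

By submodularity and nonnegativity, the two middle terms sum to at least $f(C)$, and so do the two last terms. Hence $F(x^+)+F(x^-)\ge\frac23f(C)$, which proves (9).

Now let $z_i=c_i/L$ and $G=\mathbf E\sum_{t\le T}f_t(S_t)$. Given the counters and $f_t$, the set $S_t$ is sampled from $x_t$. The unclipped step of $c_i$ has mean $\partial_iF_t(x_t)/3$ and second moment at most $F_t(x_t)$. Telescoping $(c_i-L\mathbf 1_C(i))^2$ gives

$$\mathbf E\sum_{t\le T}(\mathbf 1_C(i)-z_{t,i})\,\partial_iF_t(x_t)\le\frac{3L}2+\frac{3G}{2L}.$$

Summing over $i$ and using (9), we obtain

$$\mathbf E\sum_{t\le T}f_t(C)\le3(1+\epsilon/2)G+3NL/2,$$

which implies the stated bound. A deterministic initial state costs at most one extra slot. The automaton has $2(L+1)$ states, and its positive transition probabilities are at least $1/(6L)$. ■
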